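\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\fX}{\mathbf{X}}

\title{A Short Proof of Maximin Share Guarantees\\ under Interval Scheduling Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with release times, deadlines and processing times are to be divided among agents
with nonnegative additive utilities, and each agent must run her jobs on one machine
without preemption or overlap. Jobs may be left unassigned.
Li, Li and Zhang showed that every agent can be given $1/3$ of her maximin share, and
stated a polynomial-time guarantee of $0.24-\epsilon$.
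We derive both guarantees from one swapping loop and one inequality.
The proof is self-contained. It needs no reduction for large jobs, no search for
thresholds and no external approximation algorithm.
It also raises the polynomial-time guarantee to $(1-\epsilon)/3$.
\end{abstract}

\section{Introduction}

Suppose that an agency distributes paid tasks among its workers.
Each task takes a known time and must be done within a given window, nobody can do two
tasks at once, and the workers disagree about which tasks are attractive.
A worker can judge her assignment by asking what she could secure if she drew up one
timetable per worker and then received the one she likes least.
This amount is her \emph{maximin share} (MMS) \cite{Budish}.

Li, Li and Zhang \cite{LLZ} introduced this model as the \emph{fair interval scheduling
problem} (FISP). Their Main Result~1 states that a $1/3$-approximate MMS schedule always
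exists, and that a $(0.24-\epsilon)$-approximate one can be computed in polynomial time.
Their proof has four parts: a reduction that removes large jobs, a bag-filling procedure,
a search that lowers guesses of the unknown shares and restarts, and an approximation
algorithm for single-machine scheduling, which is taken from the literature.
The purpose of this paper is to give a simpler proof of both statements.

\subsection{Main Results}

{\bf Existence.}
We keep the unassigned jobs in a charity. As long as some agent finds a feasible set
there that she prefers to her bundle, we shrink it to a minimal envied set and swap it
for the bundle of an agent who envies it. The loop never refers to a maximin share.
Its analysis is the single inequality~\eqref{eq:main}.

\medskip\noindent{\bf Main Result 1.}
Every FISP instance has a $1/3$-approximate MMS schedule (Theorem~\ref{thm:exist}).

\medskip
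{\bf Computation.}
Finding the best feasible subset of the charity is NP-hard \cite{GJ}.
Earlier proofs approximate it and pay for the error in the final ratio.
The point of our proof is that this payment is unnecessary.
Inequality~\eqref{eq:main} only needs one feasible set that is worth a $1/(k+1)$ fraction
of any $k$ disjoint feasible sets together. For small integer utilities, an
earliest-finish greedy rule finds such a set. The same inequality therefore proves the
algorithmic statement, and the only loss comes from rounding the utilities.

\medskip\noindent{\bf Main Result 2.}
For every FISP instance with rational utilities and every rational $\epsilon\in(0,1)$, a
$(1-\epsilon)/3$-approximate MMS schedule can be computed deterministically in time
polynomial in the input length and $1/\epsilon$ (Theorem~\ref{thm:poly}).

\medskip
Together these statements imply Main Result~1 of \cite{LLZ}. They also imply the finer
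guarantee $(1-\epsilon)\beta/(\beta+2)$, which \cite[Theorem~2]{LLZ} obtains from a
$\beta$-approximate scheduling algorithm, because $\beta/(\beta+2)\leqslant1/3$ for
$0\leqslant\beta\leqslant1$.

\subsection{Related Works}

The closest works concern hereditary set systems, of which FISP is a special case.
Li and Vetta \cite{LV} proved that $11/30$-approximate MMS allocations exist in such
systems. Their Theorem~2 is a short proof of the ratio $1/3$, which normalizes the shares,
removes large items, and allocates satisfactory bundles of minimum cardinality.
Our count uses their two observations: a single item damages only one part of an MMS
partition, and any larger minimal bundle is worth at most twice the target.
Their polynomial-time algorithm requires an exact valuation oracle.
Hummel \cite{Hummel} raised the existence ratio to $1/2$ by a lone-divider procedure based
on envy-free matchings. A variant that works with approximate oracles gives him the
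polynomial-time ratio $2/7$ for FISP, which is the best earlier ratio that we know of.
Theorem~\ref{thm:poly} exceeds $2/7$ when $\epsilon<1/7$. We do not recover his existence
ratio $1/2$.

Swapping a minimal envied subset out of the charity is an update rule of Chaudhury,
Kavitha, Mehlhorn and Sgouritsa \cite{CKMS}, who also derived MMS bounds from their
allocations for unconstrained additive utilities. The rule has been used to obtain
relaxations of envy-freeness under feasibility constraints \cite{BKSS,LT}.

Our greedy rule is a unit-step form of the two-phase, or local-ratio, algorithm of Berman
and DasGupta \cite{BD} and Bar-Noy et al.\ \cite{BBFNS}. Comparing one machine with $k$
machines at a loss of $k+1$ is the idea behind the ratios for identical machines in
\cite{BGNS,BD}. Our rounding is the usual profit scaling \cite{IK}.
None of these ingredients is new, and we prove all that we use. The contribution is the
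observation that the $k$-machine comparison is exactly what the MMS count requires.
As a side benefit, we avoid the $0.644$-approximation of \cite{ILM}, from which
\cite{LLZ} obtains the constant $0.24$. That single-machine ratio is stated for
unweighted jobs, whereas utilities in FISP are weighted.

\section{Preliminaries}

\subsection{Fair Interval Scheduling Problem}

An instance consists of a set $J$ of $n$ jobs and agents $a_1,\dots,a_m$.
Time is divided into slots $1,2,\dots$.
Job $j$ has positive integer release time $r_j$, deadline $d_j$ and processing time
$p_j\leqslant d_j-r_j+1$, all written in binary.
A \emph{placement} of $j$ is a pair $(j,I)$, where $I$ is a set of $p_j$ consecutive slots
in $\{r_j,\dots,d_j\}$.
Two placements \emph{conflict} if they share their job or share a slot. In particular,
each placement conflicts with itself.
A set of jobs is \emph{feasible} if its jobs have pairwise non-conflicting placements.
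Singletons are feasible, and so are subsets of feasible sets.

Agent $a_i$ has utility $u_i(j)\geqslant0$ for job $j$, and utility
$u_i(S)=\sum_{j\in S}u_i(j)$ for a feasible set $S$.
A \emph{schedule} $\fX=(X_1,\dots,X_m)$ is a tuple of disjoint, possibly empty, feasible
sets. We call $X_i$ the \emph{bundle} of $a_i$ and
$X_0=J\setminus(X_1\cup\dots\cup X_m)$ the \emph{charity}.

\subsection{Solution Concepts}

The maximin share of $a_i$ is
\[
\MMS_i=\max_{\text{schedules }(P_1,\dots,P_m)}\ \min_{1\leqslant l\leqslant m}u_i(P_l),
\]
and a maximizer is an \emph{MMS partition} of $a_i$.
In \cite{LLZ} infeasible parts are allowed, and each is valued by its best feasible
subset. Replacing each part by that subset shows that the two definitions agree.

\begin{definition}[$\alpha$-MMS Schedule]
A schedule $\fX$ is $\alpha$-MMS if $u_i(X_i)\geqslant\alpha\cdot\MMS_i$ for every $i$.
\end{definition}

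Given a schedule $\fX$, agent $a_i$ \emph{envies} a feasible set $S$ if
$u_i(S)>u_i(X_i)$. A set is \emph{envied} if at least one agent envies it.

\section{Approximately MMS Scheduling}

\subsection{Algorithmic Framework}

The algorithm asks the agents to name good subsets of the charity, in the following sense.

\begin{definition}[Proposal]
A \emph{proposal} of $a_i$ in $R\subseteq J$ is a feasible set $S\subseteq R$ such that,
for every $k\geqslant1$ and all disjoint feasible sets $Q_1,\dots,Q_k\subseteq R$,
\[
u_i(Q_1)+\dots+u_i(Q_k)\leqslant(k+1)\,u_i(S).
\]
\end{definition}

Proposals always exist, since a feasible subset of $R$ of maximum utility is one.

\begin{algorithm}[htb]
\caption{Swapping Procedure}
\label{alg:swap}
\begin{algorithmic}[1]
\STATE Set $X_1=\dots=X_m=\emptyset$.
\LOOP
  \STATE Let each agent make a proposal in the current charity $X_0$.
  \STATE If no agent envies her own proposal, return $\fX$.
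         Otherwise let $S$ be an envied proposal.
  \STATE While $S\setminus\{j\}$ is envied for some $j\in S$, delete such a job from $S$.
  \STATE Choose an agent $a_h$ who envies $S$ and set $X_h=S$.
         Her old bundle goes to the charity.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exist}
On every FISP instance, and for any choice of proposals, Algorithm~\ref{alg:swap}
terminates with a $1/3$-MMS schedule.
\end{theorem}

\begin{proof}
Each swap raises one agent's utility and leaves the others unchanged, so no schedule
repeats and the algorithm terminates. When a bundle is handed out, none of its proper
subsets is envied. This remains true afterwards, since no utility ever falls.

Fix an agent $a_i$ and let $\theta=u_i(X_i)$ be her final utility.
Suppose that exactly $k-1\geqslant0$ of the other agents hold two or more jobs.
Each of these $k-1$ bundles is a union of two proper subsets, so it is worth at most
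$2\theta$ to $a_i$. The remaining $m-k$ other agents hold at most one job each, so an MMS
partition of $a_i$ has $k$ parts $P_1,\dots,P_k$ that avoid their jobs.
Every job of these parts lies in $X_i$, in one of the $k-1$ bundles, or in $X_0$.
Since $a_i$ does not envy her last proposal, we have
$\sum_l u_i(P_l\cap X_0)\leqslant(k+1)\theta$. Hence
\begin{equation}\label{eq:main}
k\cdot\MMS_i\leqslant\sum_{l=1}^{k}u_i(P_l)
\leqslant\theta+2(k-1)\theta+(k+1)\theta=3k\theta. \qedhere
\end{equation}
\end{proof}

\subsection{Polynomial-time Implementation}

It remains to find proposals efficiently and to bound the number of swaps.
We do this for small integer utilities, and then reduce to that case by rounding.

Fix an agent with integer utilities $u$, and a set $R\subseteq J$.
Algorithm~\ref{alg:greedy} builds a list $L$ of placements, in which repetitions are
allowed and are counted separately. A placement $(j,I)$ with $j\in R$ is \emph{open} if it
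conflicts with fewer than $u(j)$ entries of $L$.

\begin{algorithm}[htb]
\caption{Greedy Proposal}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE Start with an empty list $L$ and $S=\emptyset$.
\STATE While an open placement exists, append to $L$ one that ends earliest.
       \label{line:append}
\STATE While $L$ is nonempty, take its last entry $(j,I)$, add $j$ to $S$, and delete all
       entries that conflict with $(j,I)$. \label{line:select}
\STATE Return $S$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:greedy}
If $u(j)\in\{0,1,\dots,W\}$ for all $j$, then Algorithm~\ref{alg:greedy} returns a
proposal in $R$, in time polynomial in the input length and $W$.
\end{lemma}

\begin{proof}
Placements of the same job conflict, so job $j$ is listed at most $u(j)$ times.
Thus Step~\ref{line:append} ends with a list of some length $N\leqslant nW$.

The entries taken in Step~\ref{line:select} are pairwise non-conflicting, so $S$ is
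feasible. Each such entry $(j,I)$ was open when it was appended, so it deletes itself and
at most $u(j)-1$ earlier entries. Hence $N\leqslant u(S)$.

Now let $Q_1,\dots,Q_k\subseteq R$ be disjoint feasible sets, and fix pairwise
non-conflicting placements within each $Q_l$.
No placement is open at the end of Step~\ref{line:append}, so each fixed placement $(j,I)$
can \emph{charge} the first $u(j)$ entries that conflict with it.
These entries were chosen while $(j,I)$ was open, so they end no later than $I$.
Consequently, a fixed placement that charges an entry either has the same job as that
entry or contains its last slot. There is at most one fixed placement of the first kind,
and at most one of the second kind for each $Q_l$. Counting the charges gives
\[
u(Q_1)+\dots+u(Q_k)\leqslant(k+1)N\leqslant(k+1)\,u(S).
\]

Finally, an open placement that ends earliest starts either at the release time of its job
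or just after the last slot of an entry. Otherwise it could be moved one slot earlier
without creating a new conflict. Each choice in Step~\ref{line:append} therefore requires
testing at most $n(N+1)$ placements against at most $N$ entries.
\end{proof}

\begin{theorem}\label{thm:poly}
For every FISP instance with rational utilities and every rational $\epsilon\in(0,1)$, a
$(1-\epsilon)/3$-MMS schedule can be computed deterministically in time polynomial in the
input length and $1/\epsilon$.
\end{theorem}

\begin{proof}
Let $c_i$ be the $m$-th largest of the values $u_i(j)$, with $c_i=0$ if $n<m$. Then
\[
c_i\leqslant\MMS_i\leqslant nc_i .
\]
Indeed, for $n\geqslant m$ the $m$ best jobs can be taken as singletons, and every schedule
has a part that avoids the $m-1$ best jobs. For $n<m$ all three terms vanish.
If $c_i=0$, then any bundle satisfies $a_i$ and we put $w_i\equiv0$. Otherwise put
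\[
\delta_i=\frac{\epsilon c_i}{n},\qquad
w_i(j)=\left\lfloor\frac{\min\{u_i(j),\,nc_i\}}{\delta_i}\right\rfloor .
\]
All these values are integers of size at most $W=\lfloor n^2/\epsilon\rfloor$.

Run Algorithm~\ref{alg:swap} on the utilities $w_i$, with the proposals of
Lemma~\ref{lem:greedy}. Each swap raises the integer $\sum_i w_i(X_i)$, which is at most
$nW$, so the running time is polynomial.

Let $c_i>0$. Every part $P$ of an MMS partition for $u_i$ satisfies
\[
\delta_i\,w_i(P)\geqslant\min\{u_i(P),\,nc_i\}-n\delta_i
\geqslant\MMS_i-\epsilon c_i\geqslant(1-\epsilon)\MMS_i .
\]
So the maximin share for $w_i$ is at least $(1-\epsilon)\MMS_i/\delta_i$, and
Theorem~\ref{thm:exist} gives
\[
u_i(X_i)\geqslant\delta_i\,w_i(X_i)\geqslant\frac{1-\epsilon}{3}\,\MMS_i . \qedhere
\]
\end{proof}

\section{Conclusion and Future Directions}

One swapping loop gives both the existential and the algorithmic MMS guarantee of
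\cite{LLZ}, and the algorithmic ratio comes arbitrarily close to $1/3$.
Time intervals enter the argument only in Lemma~\ref{lem:greedy}, so it is natural to ask
which other hereditary constraints admit efficiently computable proposals.
We also leave open whether the existence ratio $1/2$ of \cite{Hummel} can be approached in
polynomial time for FISP.

\end{document}
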